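\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mdframed,times}

\title{The Graves-Lai Problem for Combinatorial Semi-Bandits with General Rewards: an Approximation Scheme and its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathbf{poly}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\maketitle

\begin{abstract}
We study the Graves-Lai optimization problem, whose solution prescribes optimal exploration in combinatorial semi-bandits. The method of Cuvelier, Combes and Gourdin requires Gaussian rewards, takes pseudo-polynomial time, and loses a constant factor on several structures. We give a fully polynomial approximation scheme on all of their structures, for independent rewards from arbitrary classes of distributions, accessed only through KL-UCB indices. For Gaussian, Poisson and exponential rewards, a randomized version also covers non-bipartite matchings. We then prove a converse: given linear maximization, a family of decision sets admits such a scheme for all reward models with concave indices if and only if a budgeted local search problem on it can be solved in pseudo-polynomial time.
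\end{abstract}

\section{Introduction}

We study combinatorial semi-bandits. In each round a learner picks a set of items from a family $\cX\subset\{0,1\}^d$, observes a random reward for each picked item, and earns their sum. The reward distributions are unknown, and performance is measured by the regret against the best fixed decision.

Algorithms with logarithmic regret include CUCB~\cite{kveton}, ESCB~\cite{ctpl} and its efficient variant AESCB~\cite{aescb}. The benchmark for the constant in front of the logarithm is the value of the Graves-Lai optimization problem~\cite{gl,ctpl}, and algorithms such as OSSB~\cite{ossb} approach it by solving that problem. This is difficult, because there is one variable per decision and one constraint per alternative environment. The conclusion of~\cite{ossb} asks how its complexity depends on the structure of the bandit.

The closest work is that of Cuvelier, Combes and Gourdin~\cite{ccg}. For Gaussian rewards with a common known variance and integer means $\theta$, their algorithm GLPG runs in time polynomial in $d$, $\|\theta\|_\infty$ and the inverse accuracy. It reaches any accuracy on $m$-sets and paths, and a constant ratio on spanning trees, matroids, bipartite matchings and matroid intersections. It relies on a closed form for the constraints, in which a decision enters through two linear functions only. That form is lost for other distributions, including the Bernoulli rewards of~\cite{ctpl}.

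For Bernoulli rewards on a single matroid the solution is explicit~\cite{talebi,nguyen}. Related Gaussian programs arise in pure exploration, where they have been treated with approximate Pareto curves and exact-weight algorithms~\cite{chen}, and with Frank-Wolfe iterations~\cite{tzeng}. We know of no earlier approximation scheme for non-Gaussian rewards on paths or matchings.

{\bf Our contribution} We remove the Gaussian assumption from the main theorem of~\cite{ccg}. On every structure considered there, and for arbitrary classes of reward distributions, we compute a feasible solution within a factor $1+\delta$ of the optimum in $\tilde O(md/\delta^2)$ iterations, where $m$ is the size of the largest decision. Each iteration takes $\poly(d,1/\delta)$ operations, whatever the means and the distributions. We need neither integer means nor a compact description of the convex hull of $\cX$, which lets us treat non-bipartite matchings as well. Finally, we prove that the combinatorial subroutine we use is necessary. This characterizes the decision sets on which the problem is tractable for all models with concave indices.

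Section~\ref{s:model} sets up the model and Section~\ref{s:gl} the optimization problem. Section~\ref{s:main} states the results and builds the algorithm, and Section~\ref{s:conc} lists what remains open. Additional results and proofs follow the references.

\section{Model}\label{s:model}

\subsection{Combinatorial Semi-Bandits with General Independent Rewards}

Each item $i$ has a known class $\cP_i$ of distributions with finite means, and an unknown distribution $\nu_i\in\cP_i$ with mean $\theta_i$. In round $t$ the learner selects $x(t)\in\cX$ and observes an independent draw from $\nu_i$ for each $i$ with $x_i(t)=1$. We identify decisions with sets of items. Fix $x^\star\in\arg\max_{x\in\cX}\theta^\top x$, and let $\Delta_x=\theta^\top(x^\star-x)$ and $m=\max_{x\in\cX}\|x\|_1$. The regret is $R(T)=\sum_{t\le T}\mathbb E\,\Delta_{x(t)}$. We write $\odot$ and $/$ for entrywise products and quotients, and $\tilde O$ hides powers of $\log(2d/\delta)$.

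The classes enter only through the nondecreasing functions
\[
G_i(c)=\sup\{\mathrm{mean}(\nu')-\theta_i:\ \nu'\in\cP_i,\ \KL(\nu_i,\nu')\le c\},\qquad c\ge0,
\]
which we take to be finite. Thus $\theta_i+G_i(c)$ is the KL-UCB index~\cite{cappe}. Some of our statements use one of the following two properties.
\begin{itemize}
\item \emph{Concavity:} every $G_i$ is concave. This holds when $\cP_i$ is closed under mixtures, since $\KL$ is convex in its second argument. Examples are the Bernoulli laws, all laws on $[0,1]$, and all laws obeying a moment bound. It also holds for Poisson laws and for Gaussians of known variance, whose divergence is convex in the alternative mean.
\item \emph{Square-root growth:} every $G_i(c)/\sqrt c$ is nondecreasing. This holds for Gaussians of variance $\sigma^2$, where $G_i(c)^2$ is $2\sigma^2c$ if the variance is known and $\sigma^2(e^{2c}-1)$ if it is not. It holds for Poisson and exponential laws too: raising the mean by $g$ costs divergence $g^2\int_0^1 s\,ds/\mathrm{Var}(\theta_i+sg)$, and the variance increases with the mean.
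\end{itemize}
By \emph{capped Gaussian} rewards we mean Gaussians with known variances $\sigma_i^2$ and known upper bounds $\bar\theta_i\in[\theta_i,\infty]$ on their means. Here $G_i(c)=\min(\bar\theta_i-\theta_i,\sigma_i\sqrt{2c})$ is concave.

\subsection{Combinatorial Structures}

We call the following families \emph{standard structures}. They include all those of~\cite{ccg}.
\begin{itemize}
\item \emph{Paths} between two given vertices of a directed acyclic graph.
\item \emph{Matroid intersections:} the common bases, or the common independent sets, of two matroids given by independence oracles. Special cases are $m$-sets, spanning trees, matroids and bipartite matchings.
\end{itemize}
We also consider \emph{general matchings}: the matchings, or the perfect matchings, of an arbitrary graph. Their convex hull has no compact linear description, even with extra variables~\cite{rothvoss}, so they lie outside the scope of~\cite{ccg}.

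An \emph{extension} of $\cX$ replaces each item by one or more copies. Its decisions are obtained from those of $\cX$ by choosing one copy of each selected item. All the families above are closed under extensions, by adding parallel edges or parallel matroid elements.

\subsection{Optimization Problems}

We use two problems over $\cX$.
\begin{itemize}
\item \emph{Linear Maximization} $(P_{LM})$. Given $a\in\RR^d$, maximize $a^\top x$.
\item \emph{Budgeted Improvement} $(P_{BI})$. We are given a reference $x^\circ\in\cX$, weights $a\in\RR^d$, lengths $\ell\in\NN^d$ with $\ell^\top x^\circ=0$, and a budget $B\in\NN$. Call $x\in\cX$ \emph{improving} if $a^\top x>a^\top x^\circ$. Find an improving $x$ with $\ell^\top x\le B$, or correctly report that there is none.
\end{itemize}
A solver for $P_{BI}$ has \emph{ratio} $\rho\ge1$ if it is also allowed to return an improving $x$ with $\ell^\top x\le\rho B$.

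The exact result of~\cite{ccg} assumes a pseudo-polynomial algorithm for budgeted linear maximization. In their setting this implies one for $P_{BI}$ (Proposition~\ref{p:blm}). Our requirement is strictly weaker. On matroids, theirs would find bases of prescribed weight, which is impossible in pseudo-polynomial time with an independence oracle~\cite{dks}, whereas the following holds.

\begin{proposition}\label{p:struct}
On the standard structures, $P_{LM}$ is solvable in $\poly(d)$ operations, and $P_{BI}$ with ratio $1$ in $\poly(d,B)$ operations.
\end{proposition}

\subsection{Algorithms and Complexity}

Table~\ref{t:comp} compares the guarantees. Better budgeted solvers, such as~\cite{eptas}, can lower the ratio of GLPG on some structures. They leave the other rows unchanged.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c}
 & GLPG~\cite{ccg} & This article\\\hline
Rewards & Gaussian, variance $1/2$ & arbitrary classes\\
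Means & integer & real\\
Dependence on the instance & $\poly(\|\theta\|_\infty)$ & $\log(2+|\ln C|)$\\
Compact convex hull & required & not required\\
Ratio on $m$-sets and paths & $1+\delta$ & $1+\delta$\\
Ratio on other standard structures & constant & $1+\delta$\\
General matchings & not covered & $1+\delta$ (see caption)
\end{tabular}
\caption{Computing the Graves-Lai solution, whose value is $C$. The result for general matchings is randomized and assumes square-root growth.}\label{t:comp}
\end{table}

\section{Graves-Lai Formulation}\label{s:gl}

\subsection{The Graves-Lai Optimization Problem}

Let $\cI$ be the set of items that lie in no optimal decision, and let $n=|\cI|$. Vectors indexed by $\cI$ are extended by zero when needed. An \emph{allocation} $\alpha$ gives a nonnegative weight to each suboptimal decision. As in~\cite{ccg}, we work with its observation rates. We write
\[
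w_i(\alpha)=\sum_y\alpha_yy_i\quad(i\in\cI),\qquad \cost(\alpha)=\sum_y\alpha_y\Delta_y .
\]
Define
\[
\cK=\Big\{k\in\RR_+^{\cI}:\ \sum_{i\in\cI}x_iG_i(k_i)>\Delta_x\text{ for some }x\in\cX\Big\},\qquad f(w)=\inf_{k\in\cK}k^\top w .
\]
We call such an $x$ a \emph{witness} for $k$. It necessarily meets $\cI$. The set $\cK$ is closed under increasing coordinates, and $f$ is nondecreasing and positively homogeneous. The Graves-Lai problem is
\[
\text{minimize }\cost(\alpha)\quad\text{subject to}\quad f(w(\alpha))\ge1,\tag{$P_{GL}$}
\]
and $C$ denotes its value.

This is the usual formulation. Call $\nu'\in\prod_i\cP_i$ \emph{confusing} if it agrees with $\nu$ outside $\cI$, has finite divergences $\KL(\nu_i,\nu'_i)$, and makes some decision strictly better than $x^\star$. The divergence vector of a confusing $\nu'$ lies in $\cK$. Conversely, since the inequality defining $\cK$ is strict, each $k\in\cK$ dominates such a vector. So the constraint says that $\sum_iw_i(\alpha)\KL(\nu_i,\nu_i')\ge1$ for all confusing $\nu'$.

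When $G_i(c)=\sigma_i\sqrt{2c}$, the Cauchy-Schwarz inequality turns the constraint into
\begin{equation}\label{e:gauss}
\sum_{i\in\cI}\frac{2\sigma_i^2x_i}{w_i(\alpha)}\le\Delta_x^2\qquad\text{for all }x\in\cX.
\end{equation}
For $\sigma_i^2=1/2$ this is the problem solved in~\cite{ccg}.

\subsection{Regret Lower Bound and Asymptotically Optimal Algorithms}

The following result motivates $P_{GL}$. Our proofs do not use it.

\begin{theorem}[\cite{gl}; Theorem 1 of~\cite{ossb}]
Suppose that each $\cP_i$ is parametrized by a compact set of means and that $x^\star$ is unique. If an algorithm has regret $o(T^a)$ on every instance for every $a>0$, then $\liminf_{T\to\infty}R(T)/\ln T\ge C$.
\end{theorem}

Under regularity conditions, OSSB matches this bound by playing each $y$ about $\alpha_y\ln T$ times, where $\alpha$ solves $P_{GL}$ for the estimated instance. Like the main theorem of~\cite{ccg}, our results concern the computation of $\alpha$.

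\section{Main Result}\label{s:main}

\subsection{Assumptions}

\begin{assumption}[Non-Degeneracy]\label{a:nd}
Every item belongs to some decision, and $0<C<\infty$.
\end{assumption}
Unused items can be deleted. A finite value of $P_{GL}$ is attained, since the feasible set is closed and all costs $\Delta_y$ are positive. Hence $C=0$ only if $\cK$ is empty, and then $\alpha=0$ is optimal.

\begin{assumption}[Indices]\label{a:ind}
The vector $\theta$ is given. For any $i$ and $0\le c<c'$, we can obtain a number in $[G_i(c),G_i(c')]$.
\end{assumption}

\begin{assumption}[Linear Maximization]\label{a:lm}
A solver for $P_{LM}$ on $\cX$ is available.
\end{assumption}

\begin{assumption}[Budgeted Improvement]\label{a:bi}
Either (a) a solver of ratio $\rho$ for $P_{BI}$ is available on the extensions of $\cX$, or (b) one is available on $\cX$ and concavity holds.
\end{assumption}

Arithmetic operations, comparisons, roundings, index evaluations and independence tests count as one operation each. Proposition~\ref{p:bits} gives bounds in the bit model.

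\subsection{Main Result}

We call our algorithm GLMW, for Graves-Lai Multiplicative Weights. It is summarized in Figure~\ref{f:alg}.

\begin{theorem}\label{t:main}
Let $\delta\in(0,1]$ and let Assumptions~\ref{a:nd} and~\ref{a:ind} hold.

(\emph{Oracle version}) Under Assumptions~\ref{a:lm} and~\ref{a:bi}, GLMW returns an allocation $\alpha$, supported on $\tilde O(d/\delta^2)$ decisions, such that
\[
f(w(\alpha))\ge1\qquad\text{and}\qquad\cost(\alpha)\le\rho(1+\delta)\,C .
\]
Its initialization makes $O(d+\log(2+|\ln C|))$ calls to $P_{LM}$, each with $\poly(d)$ other operations. It then runs $\tilde O(md/\delta^2)$ iterations. Each makes $\tilde O(d/\delta^2)$ calls to $P_{LM}$, $\tilde O(md/\delta)$ calls to $P_{BI}$ with $O(md/\delta)$ items and budget $O(m/\delta)$, and $\poly(d,1/\delta)$ other operations.

(\emph{Standard structures}) On every standard structure and for arbitrary classes $\cP_i$, the guarantee holds with $\rho=1$, in $\poly(d,1/\delta)\log(2+|\ln C|)$ operations in total.

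(\emph{General matchings}) Under square-root growth, the same is true for general matchings with probability at least $1-\zeta$, for any $\zeta\in(0,1/2)$, with a further factor $\log(1/\zeta)$ in the number of operations.
\end{theorem}

In the setting of~\cite{ccg}, Proposition~\ref{p:scale} below gives $C\le dm^2$, so relative accuracy also yields their additive accuracy. With Proposition~\ref{p:blm}, Theorem~\ref{t:main} therefore contains the exact version of their theorem. It improves their approximate version on every structure they list.

Our second theorem shows that $P_{BI}$ cannot be avoided. It is stated in the bit model, for rational data and instances with $0<C<\infty$. A \emph{$(1+\delta)$-solution} is a feasible allocation, given as an explicit list, of cost at most $(1+\delta)C$.

\begin{theorem}\label{t:conv}
Consider a family of decision sets on which $P_{LM}$ is solvable in polynomial time. The following are equivalent.
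\begin{enumerate}
\item[(i)] $P_{BI}$ is solvable with ratio $1$ in time polynomial in the input length and $B$.
\item[(ii)] For all reward classes satisfying concavity, a $(1+\delta)$-solution is computable in time polynomial in the input length, $1/\delta$, $|\ln C|$ and the length of the numbers supplied by Assumption~\ref{a:ind}.
\item[(iii)] For capped Gaussian rewards, a $(1+\delta)$-solution is computable in time polynomial in the input length and $1/\delta$.
\end{enumerate}
\end{theorem}

The usual equivalence of optimization and separation does not give this directly, because the objective of $P_{GL}$ is fixed by $\theta$. Our proof varies the variances instead, in a way that imitates an arbitrary positive linear objective.

We now describe GLMW. Throughout, we set
\[
\eta=1/\lceil20/\delta\rceil,\qquad N=3nm\lceil\log_2(2n)\rceil/\eta^2 .
\]

\subsection{Step 0: Item Gaps and Scale}

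For each item $i$, let $y^i$ be a best decision containing $i$. It is found by one call to $P_{LM}$, after adding $\|\theta\|_1+1$ to $\theta_i$. Put $\gamma_i=\Delta_{y^i}$, so that $\cI=\{i:\gamma_i>0\}$. Since $\gamma_i\le\Delta_y$ whenever $y_i=1$, every allocation satisfies
\begin{equation}\label{e:gap}
\gamma_iw_i(\alpha)\le\cost(\alpha),\qquad \gamma^\top w(\alpha)\le m\,\cost(\alpha).
\end{equation}

\begin{proposition}\label{p:scale}
Let $c>0$. If $c\gamma\in\cK$, then $C\ge1/(mc)$. If $c\gamma\notin\cK$, which holds in particular when $G_i(c\gamma_i)\le\gamma_i/m$ for all $i\in\cI$, then $C\le n/c$. With $O(\log(2+\ln d+|\ln C|))$ calls to $P_{LM}$ we can find a power of two $c_0$ such that
\[
c_0\le f(z/\gamma)\le4c_0\|z\|_1\qquad\text{for all }z\in[1,\infty)^{\cI}.
\]
\end{proposition}

\subsection{Step 1: Finding a Confusing Environment}

Evaluating $f(w)$ means choosing a decision and splitting an amount of divergence among its items. In~\cite{ccg} the budget is placed on the gap $\Delta_x$, which causes the dependence on $\|\theta\|_\infty$. We place it on the divergence, which can be rounded to $O(m/\delta)$ levels, and we compare rewards exactly. Under concavity, one list of $O(md/\delta)$ splits contains a best split for every decision at once.

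\begin{proposition}\label{p:sep}
Let $w=z/\gamma$ with $z\in[1,\infty)^{\cI}$ and $\|z\|_1\le2nN$. Under Assumption~\ref{a:bi}, we can compute $k\in\cK$ and $L>0$ with
\[
L\le f(w)\le k^\top w\le\rho(1+5\eta)L,
\]
using $\tilde O(md/\delta)$ calls to $P_{BI}$ with budget $O(m/\delta)$. For general matchings under square-root growth, this is achieved with $\rho=1$ and probability $1-\zeta'$ in $\poly(d,1/\delta)\log(2/\zeta')$ operations.
\end{proposition}

\subsection{Step 2: Pricing the Observations}

Next we find a cheap allocation that provides given rates $w$, together with item prices that certify its near optimality.

\begin{proposition}\label{p:cover}
Given $w\in(0,\infty)^{\cI}$, we can compute with $\tilde O(d/\delta^2)$ calls to $P_{LM}$ an allocation $\beta$ on $\tilde O(d/\delta^2)$ decisions and a vector $p\in\RR_+^{\cI}$ such that
\[
w(\beta)\ge w,\qquad p^\top y\le\Delta_y\ \text{ for all }y\in\cX,\qquad\cost(\beta)\le(1+5\eta)\,p^\top w .
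\]
\end{proposition}

\subsection{Step 3: Multiplicative Weights}

Steps 1 and 2 turn any $w$ into the feasible allocation $\beta/L$. To improve $w$, we raise the rates of the items whose divergence $k_i$ is large relative to their price $p_i$, and lower the others. Given $\phi,\psi\in\RR_+^{\cI}$, we use the update
\begin{equation}\label{e:upd}
z_i\leftarrow\lceil z_i(1+\eta h_i)\rceil,\qquad h=\frac{\phi-\psi}{\|\phi-\psi\|_\infty}\quad(h=0\text{ if }\phi=\psi).
\end{equation}

\begin{figure}[ht]
\begin{mdframed}
\emph{Step 0.} Compute $x^\star$, $\gamma$, $\cI$ and $c_0$. Set $z=(N,\dots,N)$.

\smallskip
For $t=1,\dots,N$, with $w=z/\gamma$:

\quad\emph{Step 1.} Compute $(k,L)$ by Proposition~\ref{p:sep}.

\quad\emph{Step 2.} Compute $(\beta,p)$ by Proposition~\ref{p:cover}, and record $\alpha^t=\beta/L$.

\quad\emph{Step 3.} Set $r_t=k^\top w/p^\top w$. Apply \eqref{e:upd} with $\phi=k/\gamma$ and $\psi=r_t\,p/\gamma$.

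\smallskip
{\bf Output:} the cheapest of $\alpha^1,\dots,\alpha^N$.
\end{mdframed}
\caption{The GLMW algorithm.}\label{f:alg}
\end{figure}

\begin{proposition}\label{p:outer}
Every iterate $z$ satisfies the hypothesis of Proposition~\ref{p:sep}. Every $\alpha^t$ is feasible, and at least one has cost at most $\rho(1+\delta)C$.
\end{proposition}

Propositions~\ref{p:scale}--\ref{p:outer} prove the oracle version of Theorem~\ref{t:main}. The standard structures satisfy Assumptions~\ref{a:lm} and~\ref{a:bi}(a) with $\rho=1$, by Proposition~\ref{p:struct} and closure under extensions. For general matchings, we solve $P_{LM}$ by Edmonds' algorithm and take $\zeta'=\zeta/N$. This completes the proof of Theorem~\ref{t:main}.

\section{Conclusion}\label{s:conc}

For independent rewards, the Graves-Lai problem can be solved to any relative accuracy from KL-UCB indices and a budgeted local search routine, and such a routine is necessary. Two questions remain. First, we do not cover Bernoulli rewards on non-bipartite matchings. By Theorem~\ref{t:conv}, covering all concave models there amounts to solving $P_{BI}$ with binary-encoded weights. Second, we do not know whether Assumption~\ref{a:bi}(b) suffices without concavity.

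\begin{thebibliography}{99}\small
\bibitem{ahk} S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing} 8, 2012.
\bibitem{cgm} P. Camerini, G. Galbiati, F. Maffioli. Random pseudo-polynomial algorithms for exact matroid problems. \emph{J. Algorithms} 13, 1992.
\bibitem{cappe} O. Capp\'e, A. Garivier, O.-A. Maillard, R. Munos, G. Stoltz. Kullback-Leibler upper confidence bounds for optimal sequential allocation. \emph{Ann. Statist.} 41, 2013.
\bibitem{chen} L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. \emph{COLT}, 2017.
\bibitem{ossb} R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. \emph{NIPS}, 2017.
\bibitem{ctpl} R. Combes, M. S. Talebi, A. Proutiere, M. Lelarge. Combinatorial bandits revisited. \emph{NIPS}, 2015.
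\bibitem{aescb} T. Cuvelier, R. Combes, E. Gourdin. Statistically efficient, polynomial time algorithms for combinatorial semi bandits. arXiv:2002.07258.
\bibitem{ccg} T. Cuvelier, R. Combes, E. Gourdin. Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. arXiv:2102.07254.
\bibitem{eptas} I. Doron-Arad, A. Kulik, H. Shachnai. An EPTAS for budgeted matching and budgeted matroid intersection. arXiv:2302.05681.
\bibitem{dks} I. Doron-Arad, A. Kulik, H. Shachnai. Lower bounds for matroid optimization problems with a linear constraint. arXiv:2307.07773.
\bibitem{fox} B. Fox. Discrete optimization via marginal analysis. \emph{Management Science} 13, 1966.
\bibitem{gk} N. Garg, J. K\"onemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM J. Comput.} 37, 2007.
\bibitem{gl} T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.} 35, 1997.
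\bibitem{kveton} B. Kveton, Z. Wen, A. Ashkan, C. Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. \emph{AISTATS}, 2015.
\bibitem{loz} G. Ya. Lozanovskii. On some Banach lattices. \emph{Siberian Math. J.} 10, 1969.
\bibitem{mvv} K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 1987.
\bibitem{nguyen} N. Nguyen, T. Dam. Finite structural queries for asymptotically optimal matroid semi-bandits. arXiv:2612.34328.
\bibitem{rothvoss} T. Rothvoss. The matching polytope has exponential extension complexity. \emph{J. ACM} 64, 2017.
\bibitem{schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{talebi} M. S. Talebi, A. Proutiere. An optimal algorithm for stochastic matroid bandit optimization. \emph{AAMAS}, 2016.
\bibitem{tzeng} R.-C. Tzeng, P.-A. Wang, A. Proutiere, C.-J. Lu. Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. \emph{NeurIPS}, 2023.
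\bibitem{young} N. Young. Sequential and parallel algorithms for mixed packing and covering. \emph{FOCS}, 2001.
\end{thebibliography}

\newpage
\section{Additional Results}

\begin{proposition}\label{p:blm}
Assume, as in the exact version of~\cite{ccg}, that every item lies in a decision, that $\mathrm{conv}(\cX)=\{w\ge0:Aw=b\}$ with $A,b$ of polynomial size, and that $\max\{a^\top x:x\in\cX,\ u^\top x\ge s\}$ is solvable in time $\poly(d,\|u\|_\infty)$ for positive integer vectors $a,u$. Then $P_{BI}$ with rational weights is solvable in time polynomial in the input length and $B$.
\end{proposition}

\begin{proof}
The maximum of $w_i$ over $\mathrm{conv}(\cX)$ is $1$. Solving the dual linear program gives a vector $v^i\ge0$ with $v^i_i\ge1$ and $(v^i)^\top x=1$ on $\cX$. Its entries are at most $1$, since every item lies in a decision. So $v=\sum_iv^i$ lies in $[1,d]^d$, and $v^\top x=d$ on $\cX$.

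Adding a multiple of $v$ to $a$ and rescaling makes $a$ positive and integral without changing the improving decisions. Cap each $\ell_i$ at $B+1$, and set $P=(d+1)(B+2)$ and $u_i=\lceil Pv_i\rceil-(d+1)\ell_i\in[1,Pd]$. Then $u^\top x+(d+1)\ell^\top x\in[Pd,Pd+d]$ on $\cX$. Hence $\ell^\top x\le B$ if and only if $u^\top x\ge Pd-(d+1)B$, and one budgeted maximization solves $P_{BI}$.
\end{proof}

\begin{proposition}\label{p:bits}
Let $\theta$ be rational and $\rho=1$. All numbers in GLMW have length polynomial in the input length, $1/\delta$, $|\ln C|$ and the length of the numbers supplied by Assumption~\ref{a:ind}. Suppose also that the solvers run in time polynomial in their input length and budget. Then, for capped Gaussian rewards with rational data, and for Bernoulli rewards with $\theta\in(0,1)^d$, a $(1+\delta)$-solution is computable in time polynomial in the input length and $1/\delta$.
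\end{proposition}

\begin{proof}
We refer to the procedures of Section~\ref{s:proofs}. An iteration depends on the earlier ones only through $z$, whose entries are integers at most $2nN$. Step 0 uses numbers $2^e$ with $|e|=O(1+\ln d+|\ln C|)$. Step 1 uses trial values $c_0(1+\eta)^j$ with $j\le\poly(d,1/\delta)$, index values, and linear interpolations of these. In Step 2, each weight $\pi_i$ is a product of polynomially many factors $1-\eta w_j/w_i$, and each $\beta_y$ is a sum of polynomially many entries of $w$. This proves the first claim.

\emph{Capped Gaussian rewards.} The indices are approximate square roots, so they take polynomial time. Since $\cK\neq\emptyset$ and $\Delta_x\le\|\theta\|_1$, we have $c\gamma\in\cK$ once $G_i(c\gamma_i)\ge\min(\bar\theta_i-\theta_i,\|\theta\|_1+1)$ for all $i\in\cI$. This condition, and the condition $G_i(c\gamma_i)\le\gamma_i/m$, are each met by some $c$ of polynomial length. By Proposition~\ref{p:scale}, $|\ln C|$ is polynomially bounded.

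\emph{Bernoulli rewards.} Let $Q$ be a common denominator of $\theta$, so that positive gaps are at least $1/Q$. Pinsker's inequality gives $G_i(c)\le\sqrt{c/2}$, so $C\le dm^2Q/2$ by Proposition~\ref{p:scale}. We run GLMW on the concave model in which means are at most $1-\tau$, where $\tau=\delta/(8dm^4Q^3)$. Its set $\cK^\tau$ is contained in $\cK$, so its value $C^\tau$ is at most $C$.

We claim that any $k\in\cK$ enters $\cK^\tau$ when a suitable coordinate is raised by $4m^2Q\tau$. Take a witness $x$, and put $\lambda_i=\theta_i+G_i(k_i)$ on $x\cap\cI$. The sum $\sum_{i\in x\cap\cI}(1-\theta_i)$ exceeds $\Delta_x$, hence is at least $\Delta_x+1/Q$. Truncating the $\lambda_i$ at $1-\tau$ loses at most $m\tau$ in total. If all $\lambda_i\ge1-1/(2mQ)$, then $x$ still beats $x^\star$. Otherwise, raise one smaller $\lambda_i$ by $m\tau$, which makes up the loss. It stays below $1-1/(4mQ)$, where the derivative of the divergence is at most $1/(1-\lambda)\le4mQ$. This proves the claim.

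In particular $\cK^\tau\ne\emptyset$. On $[\theta_i,1-\tau]$ the divergence is increasing, $(1/\tau)$-Lipschitz and at most $\ln(1/\tau)$. So the indices take polynomial time by bisection, and $|\ln C^\tau|$ is polynomially bounded by Proposition~\ref{p:scale}. The output $\alpha$ has $\|w(\alpha)\|_\infty\le2QC$ by~\eqref{e:gap}. The claim then gives $f(w(\alpha))\ge1-8m^2Q^2C\tau\ge1-\delta/2$. Thus $(1+\delta)\alpha$ is feasible and costs at most $(1+\delta)^2C$. It remains to replace $\delta$ by $\delta/3$.
\end{proof}

\begin{proposition}
Consider capped Gaussian rewards and assume $\mathrm P\ne\mathrm{NP}$.
\begin{enumerate}
\item[(a)] Let $\cX$ consist of the subgraphs $(U,F)$ of a given graph, the items being its vertices and edges. Then $P_{LM}$ takes polynomial time, but no algorithm finds a $(1+\delta)$-solution in time polynomial in the input length and $1/\delta$.
\item[(b)] On paths, no algorithm finds a $(1+\delta)$-solution in time polynomial in the input length and $\log(1/\delta)$.
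\end{enumerate}
\end{proposition}

\begin{proof}
(a) The convex hull is given by the totally unimodular system $0\le x_e\le x_v\le1$ for $v\in e$. Take $x^\circ=0$ and $B=r\ge2$. Give each edge weight $2r$ and length $0$, and each vertex weight $1-r(r-1)$ and length $1$. If $|U|<r$, then $2|F|\le|U|(r-2)$ and the weight is at most $0$. If $|U|=r$, the weight is positive exactly when $(U,F)$ is complete. So $P_{BI}$ contains \textsc{Clique}, and Theorem~\ref{t:conv} applies.

(b) Let $b_1,\dots,b_r$ be a \textsc{Partition} instance with even sum $2H$. Join the source to the destination by an arc of mean $H$, and also by a chain of $r$ stages. Stage $i$ has two parallel arcs. One is uncapped, with mean $-b_i$ and variance $2Hb_i$; call its rate $w_i$. The other has mean and cap $0$, so its function $G$ vanishes. As in~\eqref{e:gauss}, the constraints are
\[
\sum_{i\in S}4Hb_i/w_i\le(H+b(S))^2\qquad\text{for all }S\subset\{1,\dots,r\},
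\]
where $b(S)=\sum_{i\in S}b_i$. The cost is at least $H\max_iw_i+\sum_ib_iw_i$.

If $b(S)=H$ for some $S$, adding the constraints of $S$ and its complement gives $\sum_ib_i/w_i\le2H$. By Cauchy-Schwarz, $\sum_ib_iw_i\ge2H$, so $\max_iw_i\ge1$ and $C\ge3H$. Otherwise, with $\delta=1/(9H^2)$, every $S$ satisfies $4Hb(S)\le(H+b(S))^2-1\le(1-\delta)(H+b(S))^2$. Weight $1-\delta$ on the path formed by the $r$ uncapped arcs of the chain is then feasible, so $(1+\delta)C<3H$. A $(1+\delta)$-solution distinguishes the two cases.
\end{proof}

\section{Proofs}\label{s:proofs}

\subsection{Proof of Proposition~\ref{p:struct}}

The algorithms for $P_{LM}$ are classical~\cite{schrijver}. On paths, $P_{BI}$ is solved by dynamic programming over the current vertex and the length used. Common independent sets reduce to common bases: add $d$ free elements of weight and length zero to both matroids, and truncate both to rank $d$.

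For common bases we adapt the fewest-arcs argument of weighted matroid intersection~\cite[Chapter 41]{schrijver}. Form a digraph on the items. For $i\in x^\circ$ and $j\notin x^\circ$, it has the arc $i\to j$ if $x^\circ-i+j$ is a base of the first matroid, and the arc $j\to i$ if it is a base of the second. We use two facts, valid for each matroid and its own arcs~\cite[Corollary 39.12a and Theorem 39.13]{schrijver}:
\begin{itemize}
\item if $x$ is a base, the arcs contain a perfect matching of $x\triangle x^\circ$;
\item if they contain exactly one perfect matching of $x\triangle x^\circ$, then $x$ is a base.
\end{itemize}
Give node $j$ length $\ell_j$, and weight $a_j$ if $j\notin x^\circ$ or $-a_j$ if $j\in x^\circ$. Call a closed walk \emph{good} if its weight is positive and its length is at most $B$, counting nodes with multiplicity.

If $x$ solves $P_{BI}$, the first fact splits $x\triangle x^\circ$ into disjoint cycles, and one of them is good. A good walk that repeats a node splits into two closed walks, one of which is good. So a good walk $Z$ with the fewest arcs is a simple cycle. We find it, or learn that none exists, by computing the largest weight of a walk for each start, end, number of arcs up to the number of nodes, and length up to $B$.

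It remains to show that $x^\circ\triangle Z$ is a common base, since it is then improving and within budget. The arcs of $Z$ form two perfect matchings $M_1,M_2$ of its nodes, one for each matroid. Suppose that, say, the first matroid has another one, $M_1'$. In the multigraph $M_1+M_1'+2M_2$, every node of $Z$ has in-degree and out-degree two. An arc of $M_1'\setminus M_1$ and a part of $Z$ form a cycle that misses a node of $Z$. Extend this cycle to a decomposition of the multigraph into simple cycles.

Each node lies on exactly two of these cycles. So their weights add up to twice the weight of $Z$, and at most one of them visits all nodes of $Z$. One of the others therefore has positive weight. Its nodes form a proper subset of $Z$, so it is good and has fewer arcs, a contradiction. Both matchings are thus unique, and the second fact applies.\qed

\subsection{Proof of Proposition~\ref{p:scale}}

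If $c\gamma\in\cK$, an optimal $\alpha$ satisfies $1\le c\gamma^\top w(\alpha)\le cmC$ by~\eqref{e:gap}. If $c\gamma\notin\cK$, every $k\in\cK$ has a coordinate $k_i>c\gamma_i$. Putting weight $1/(c\gamma_i)$ on $y^i$ for each $i\in\cI$ is then feasible, so $C\le n/c$. If $G_i(c\gamma_i)\le\gamma_i/m$ on $\cI$, then $\sum_{i\in\cI}x_iG_i(c\gamma_i)\le\Delta_x$ for all $x$, so $c\gamma\notin\cK$.

To probe a value $c$, obtain $g_i\in[G_i(c\gamma_i),G_i(2c\gamma_i)]$ for $i\in\cI$, and test whether $\max_x(\theta+g)^\top x>\theta^\top x^\star$. Success implies $2c\gamma\in\cK$, and failure implies $c\gamma\notin\cK$. So probes fail for $c<1/(2mC)$ and succeed for $c>n/C$.

Probe $c=2^e$ for $e=\pm1,\pm2,\pm4,\dots$, until a negative exponent has failed and a positive one has succeeded. Then bisect on $e$. Within the stated number of calls, we get $c_0$ such that $c_0$ failed and $2c_0$ succeeded. Thus $c_0\gamma\notin\cK$ and $4c_0\gamma\in\cK$, which give the lower and the upper bound on $f(z/\gamma)$.\qed

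\subsection{Proof of Proposition~\ref{p:sep}}

For $F>0$ we construct a test that either returns $k\in\cK$ with $k^\top w\le\rho(1+3\eta)F$, or correctly concludes that $f(w)\ge F$. This suffices. Indeed $c_0\le f(w)\le8nNc_0$, so bisection on the grid $c_0(1+\eta)^j$ finds, in $O(\log(2d/\delta))$ tests, a value $L\le f(w)$ such that the test at $(1+\eta)L$ returned a vector. Moreover $(1+3\eta)(1+\eta)\le1+5\eta$.

\paragraph{Rounding the divergence.} Let $c=\eta F/m$ and $B=m/\eta+2m$. For $i\in\cI$ and $j=0,\dots,B$, obtain numbers
\begin{equation}\label{e:table}
G_i(jc/w_i)\le g_{ij}\le G_i((j+1)c/w_i).
\end{equation}
They are nondecreasing in $j$. A pair $(x,j)$, with $x\in\cX$ and $j\in\{0,\dots,B\}^{\cI}$, has \emph{level} $\sum_{i\in\cI}x_ij_i$ and \emph{gain} $\sum_{i\in\cI}x_ig_{ij_i}$. It is \emph{winning} if its gain exceeds $\Delta_x$.

A winning pair of level at most $\rho B$ gives the vector $k_i=x_i(j_i+1)c/w_i$. It lies in $\cK$ by~\eqref{e:table}, and $k^\top w\le c(\rho B+m)\le\rho(1+3\eta)F$.

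Conversely, suppose $f(w)<F$. Take $k\in\cK$ with $k^\top w<F$ and a witness $x$, and let $j_i=x_i\lceil(1+\eta)k_iw_i/c\rceil$. The level of $(x,j)$ is at most $(1+\eta)m/\eta+m=B$, and its gain $\Gamma$ satisfies
\begin{equation}\label{e:wit}
\Gamma\ge\sum_{i\in\cI}x_iG_i((1+\eta)k_i)\ge\sum_{i\in\cI}x_iG_i(k_i)>\Delta_x .
\end{equation}
So it is enough to find some winning pair of level at most $\rho B$ whenever this pair exists. If the search finds none, we conclude that $f(w)\ge F$.

\paragraph{Under Assumption~\ref{a:bi}(a).} Give each $i\in\cI$ the copies $j=0,\dots,B$, of weight $\theta_i+g_{ij}$ and length $j$. Other items have weight $\theta_i$ and length $0$. Since $x^\star$ avoids $\cI$, it is a valid reference, and the improving decisions are exactly the winning pairs. One call to $P_{BI}$ suffices.

\paragraph{Under Assumption~\ref{a:bi}(b).} Replace each sequence $(g_{ij})_j$ by its least concave majorant. Since the upper bound in~\eqref{e:table} is concave in $j$, \eqref{e:table} still holds. The increments $g_{ij}-g_{i,j-1}$ are now nonnegative and nonincreasing in $j$.

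As in greedy marginal allocation~\cite{fox}, sort all $nB$ increments in nonincreasing order, breaking ties in favor of smaller $j$. For $r=0,\dots,nB$, let $\ell^r_i$ be the number of increments of item $i$ among the first $r$. These are its first $\ell_i^r$ increments. For each $r$, call $P_{BI}$ on $\cX$ with reference $x^\star$, lengths $\ell^r$, budget $B$, and weights $\theta_i+g_{i\ell^r_i}$ on $\cI$ and $\theta_i$ elsewhere. Any answer $x$ gives a winning pair $(x,\ell^r)$ of level at most $\rho B$.

Let $(x,j)$ be a winning pair of level at most $B$. As $r$ grows, $x^\top\ell^r$ moves from $0$ to $B|x\cap\cI|\ge B$ in steps of $0$ or $1$. Choose $r$ with $x^\top\ell^r=B$. The gain of $(x,\ell^r)$ is $\sum_ix_ig_{i0}$ plus the $B$ largest increments belonging to items of $x$. The gain of $(x,j)$ is the same sum plus at most $B$ of these items' increments. Hence $(x,\ell^r)$ is winning, and call $r$ returns a decision.

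\paragraph{General matchings.} As in~\cite{chen}, we use an exact-weight algorithm. To avoid any dependence on the size of $\theta$, we round a dual solution rather than the means. We rely on two known results.
\begin{itemize}
\item Edmonds' algorithm finds, in $\poly(d)$ operations, an optimal dual solution with $\poly(d)$ nonzero entries~\cite[Chapters 25 and 26]{schrijver}. By linear programming duality, $\Delta_x=\sum_{r=1}^{R}\mu_rs_r(x)$ on $\cX$, with $R\le\poly(d)$ and $\mu_r>0$. Here $s_r$ is the slack of a nonnegativity, degree or odd-set inequality. It is affine, its linear part has coefficients in $\{0,\pm1\}$, and its values on $\cX$ lie in $\{0,\dots,d\}$.
\item Given integer edge weights of absolute value at most $W$, a perfect matching of prescribed weight can be found with probability at least $1/2$, if one exists, in time polynomial in $W$ and the size of the graph~\cite{mvv,cgm}. This extends to all matchings by doubling the number of vertices, with each new vertex joined to all other vertices by edges of weight zero.
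\end{itemize}
For each positive entry $\bar g$ of the table, keep only the copies $(i,j)$ with $g_{ij}\le\bar g$. Set $q=\eta\bar g/(4(m+Rd))$ and
\[
S(x,j)=\sum_{i\in\cI}x_i\lfloor g_{ij_i}/q\rfloor-\sum_{r=1}^R\lceil\min(\mu_r,m\bar g)/q\rceil\,s_r(x).
\]
A kept pair with $S>0$ is winning. Indeed, its gain is at most $m\bar g$ and exceeds $\sum_r\min(\mu_r,m\bar g)s_r(x)$. So $s_r(x)=0$ whenever $\mu_r\ge m\bar g$, and that sum equals $\Delta_x$.

Conversely, consider the pair of~\eqref{e:wit}. Square-root growth, which also forces $G_i(0)=0$, gives $\Gamma>\sqrt{1+\eta}\,\Delta_x$. Hence $\Gamma-\Delta_x>\eta\Gamma/4$. Let $\bar g\in(0,\Gamma]$ be the largest entry this pair uses. Then the pair is kept, and
\[
qS(x,j)\ge\Gamma-\Delta_x-q(m+Rd)>0 .
\]

On the extended graph, $S$ and the level are affine functions with integer coefficients bounded by $\poly(d,1/\delta)$. The level lies in $[0,mB]$, so the single quantity $(mB+1)S+\text{level}$ determines both. We run the exact-weight algorithm for each of its polynomially many values with $S>0$ and level at most $B$. The only possible error is to miss a matching. Repeating each run $O(\log(2d/(\delta\zeta')))$ times makes the total error probability at most $\zeta'$.\qed

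\subsection{Proof of Proposition~\ref{p:cover}}

We follow the fractional covering method of~\cite{gk,young}.

First let $p\in\RR_+^{\cI}$ be nonzero and $M=\max_ip_i/\gamma_i$. The largest ratio $p^\top y/\Delta_y$ over suboptimal $y$ is at most $mM$, and some $y^i$ has ratio at least $M$. Optimal decisions have $p^\top y=0$. So for any $r>0$, maximizing $(r\theta+p)^\top y$ finds a decision of ratio above $r$ if there is one. By bisection, $O(\log(m/\eta))$ calls give a decision whose ratio is within a factor $1+\eta$ of the largest.

Let $U=\lceil\log_2(2n)\rceil/\eta^2$. Start with $\beta=0$ and $\pi_i=1$ on $\cI$. Call $i$ \emph{active} if $w_i(\beta)<Uw_i$. While some item is active, do the following.
\begin{enumerate}
\item Set $p_i=\pi_i/w_i$ for active $i$, and $p_i=0$ otherwise.
\item Find $y$ as above. Let $r=p^\top y/\Delta_y$, and let $s$ be the least $w_i$ over the active items of $y$.
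\item Multiply each active $\pi_i$ by $1-\eta sy_i/w_i$, and add $s$ to $\beta_y$.
\end{enumerate}
Each round raises $w_i(\beta)/w_i$ by one for some active $i$, so there are at most $nU$ rounds.

Let $\Phi=p^\top w$, the sum of the active $\pi_i$, and let $\Lambda$ be the largest value of $\Phi/r$ over all rounds. A round lowers this sum by $\eta sr\Delta_y\ge\Phi\,\eta s\Delta_y/\Lambda$, and deactivating items only lowers it further. An item active in the last round thus ends with $\pi_i\le n\exp(-\eta\,\cost(\beta)/\Lambda)$.

That item also ends with $w_i(\beta)/w_i\le U+1$. Since $1-\eta u\ge(1-\eta)^u$ on $[0,1]$, it ends with $\pi_i\ge(1-\eta)^{U+1}$. Comparing the two bounds and using $-\ln(1-\eta)\le\eta(1+\eta)$, we get
\[
\cost(\beta/U)\le\Lambda\Big(\frac{\ln n}{\eta U}+\Big(1+\frac1U\Big)(1+\eta)\Big)\le(1+3\eta)\Lambda .
\]
We return $\beta/U$, and the prices $p/((1+\eta)r)$ of a round attaining $\Lambda$. These prices charge every $y$ at most $\Delta_y$, and they charge $w$ exactly $\Lambda/(1+\eta)$. The claim follows from $(1+3\eta)(1+\eta)\le1+5\eta$.\qed

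\subsection{Technical Lemma: Multiplicative Weights}

The next lemma is a variant of the usual potential argument~\cite{ahk}, with steps normalized as in~\cite{gk}. It serves both for the algorithm and for the converse.

\begin{lemma}\label{l:mw}
Let $1/\eta\ge4$ be an integer, $N=3nm\lceil\log_2(2n)\rceil/\eta^2$ and $z^1=(N,\dots,N)$. For $t=1,\dots,N$, let $z^{t+1}$ result from $z^t$ by~\eqref{e:upd}, for vectors $\phi^t,\psi^t\ge0$ with $(\phi^t-\psi^t)^\top z^t\le0$. Then each $z^t$ is a positive integer vector with $\|z^t\|_1\le2nN$. Moreover, there are no $V>0$ and $\xi\ge0$ with $\|\xi\|_1\le m$ such that, for all $t\le N$,
\[
\xi^\top\phi^t\ge V,\qquad\xi^\top\psi^t\le(1-3\eta)V,\qquad\|\psi^t\|_\infty\le V .
\]
\end{lemma}

\begin{proof}
Since $(h^t)^\top z^t\le0$, an update raises $\|z\|_1$ by at most $n$. This proves the first claim by induction. From $z^{N+1}_i\le2nz^1_i$ and $\ln(1+\eta h)\ge\eta(h-\eta|h|)$ for $|h|\le1$, we get
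\begin{equation}\label{e:pot}
\sum_{t=1}^N\big(h^t_i-\eta|h^t_i|\big)\le\frac{\ln(2n)}{\eta}\qquad\text{for every }i.
\end{equation}
Suppose that $V$ and $\xi$ exist. Then $\phi^t\ne\psi^t$. With $s_t=1/\|\phi^t-\psi^t\|_\infty$, the summand in~\eqref{e:pot} is at least $s_t((1-\eta)\phi^t_i-(1+\eta)\psi^t_i)$. Multiply by $\xi_i$ and sum over $i$. As $(1-\eta)-(1+\eta)(1-3\eta)\ge\eta$, this gives
\[
V\sum_ts_t\le D,\qquad\text{where }D=m\ln(2n)/\eta^2 .
\]
For each $i$, the negative parts of the $h_i^t$ therefore sum to at most $\sum_ts_t\psi_i^t\le D$. By~\eqref{e:pot}, the positive parts sum to at most $(1+2\eta)D/(1-\eta)\le2D$. Each $h^t$ has a coordinate of absolute value one, so $N\le3nD$. This contradicts the definition of $N$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:outer}}

The choice of $r_t$ gives $\phi^\top z=k^\top w=\psi^\top z$. So Lemma~\ref{l:mw} applies and gives the bounds on $z$. Each $\alpha^t$ is feasible because $f(w(\beta))\ge f(w)\ge L$. By Propositions~\ref{p:sep} and~\ref{p:cover},
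\[
\cost(\alpha^t)\le(1+5\eta)\,p^\top w/L\le\rho(1+5\eta)^2/r_t .
\]
Let $\alpha^\star$ be optimal, $V=1/C$ and $\xi=\gamma\odot w(\alpha^\star)/C$. Then $\|\xi\|_1\le m$ by~\eqref{e:gap}. In every iteration,
\[
\xi^\top\phi=\frac{k^\top w(\alpha^\star)}{C}\ge V,\qquad\xi^\top\psi=\frac{r_t}{C}\sum_y\alpha^\star_y\,p^\top y\le r_t .
\]
Also $\|\psi\|_\infty\le r_t$, since $p_i\le p^\top y^i\le\gamma_i$. By Lemma~\ref{l:mw}, some $r_t$ exceeds $(1-3\eta)/C$. For that $t$, using $\eta\le1/20$,
\[
\cost(\alpha^t)\le\rho\,\frac{(1+5\eta)^2}{1-3\eta}\,C\le\rho(1+20\eta)C\le\rho(1+\delta)C,
\]
as required.\qed

\subsection{Technical Lemma: Proportional Allocations}

The following is an algorithmic form, for our cost function, of Lozanovskii's factorization~\cite{loz}. It involves only $\cX$ and $\theta$, and not the reward classes.

\begin{lemma}\label{l:pf}
Let $\theta$ and $\eta\in(0,1]$ be rational, and let $\pi$ be a rational probability vector on $\cI$ with least entry $\pi_{\min}>0$. Given a solver for $P_{LM}$, we can compute in time polynomial in the input length, $1/\eta$ and $1/\pi_{\min}$ an allocation $\beta$ of cost $1$ such that $w=w(\beta)$ is positive and
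\[
\sum_{i\in\cI}\pi_iy_i/w_i\le(1+\eta)\Delta_y\qquad\text{for all }y\in\cX .
\]
\end{lemma}

\begin{proof}
Start with weight $1/(n\gamma_i)$ on $y^i$ for each $i\in\cI$. The potential $\Phi=\sum_i\pi_i\ln(\gamma_iw_i)$ is initially at least $-\ln n$. By~\eqref{e:gap} it is at most $0$ for any allocation of cost $1$.

Maximizing $((1+\eta)\theta+\pi/w)^\top y$ finds a violating $y$ if there is one, and such a $y$ is suboptimal. Let $\Lambda=\sum_i\pi_iy_i/(\Delta_yw_i)>1+\eta$. Take the power of two $s$ with $\eta\pi_{\min}/8<s\Lambda\le\eta\pi_{\min}/4$. Add $s/\Delta_y$ to $\beta_y$ and divide $\beta$ by $1+s$, which keeps the cost at $1$. The numbers $e_i=sy_i/(\Delta_yw_i)$ are at most $s\Lambda/\pi_{\min}\le\eta/4$. So $\Phi$ increases by
\[
\sum_i\pi_i\ln(1+e_i)-\ln(1+s)\ge s\Lambda\Big(1-\frac\eta4-\frac1\Lambda\Big)\ge\frac{\eta^2\pi_{\min}}{32}.
\]
The process therefore stops within $32\ln n/(\eta^2\pi_{\min})$ steps. A step at most halves each $w_i$, so $\Lambda\le n2^t$ after $t$ steps. Hence every $s$, and every weight, has polynomial length.
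\end{proof}

\subsection{Proof of Theorem~\ref{t:conv}}

The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) follow from Theorem~\ref{t:main} and from Proposition~\ref{p:bits} and its proof. Assume (iii), and let $(x^\circ,a,\ell,B)$ be an instance of $P_{BI}$. We first decide whether it has a solution.

\paragraph{Normalization.} Let $J$ be the set of items outside $x^\circ$. Two calls to $P_{LM}$, one with a large penalty on $J$, settle the cases where no decision is improving and where an improving decision avoids $J$. So assume that improving decisions exist and that all of them meet $J$.

Replace $\ell_i$ by $(d+1)\ell_i+1$ on $J$, and $B$ by $(d+1)B+d$. This preserves the solutions. The vector $u=\ell/(B+1)$ is now positive on $J$. If there is no solution, then $u^\top x\ge1$ for every improving $x$. If there is one, it satisfies $0<u^\top x\le B/(B+1)$.

\paragraph{The bandit instances.} In this proof, let $\eta=1/(20B)$ and $M=(\|a\|_1+1)/\eta$. Set $\theta_i=a_i-M$ on $J$ and $\theta_i=a_i$ elsewhere. Then
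\[
\theta^\top(x^\circ-x)=M|x\cap J|-a^\top(x-x^\circ),
\]
which is positive if $x$ meets $J$ and nonnegative otherwise. So $x^\circ$ is optimal, this quantity is $\Delta_x$, and $\cI=J$.

For a positive rational vector $\kappa$ on $J$, give item $i\in J$ the variance $M^2/(2\kappa_i)$ and the cap $a_i$. The other variances and caps play no role. Then $G_i(c)=M\min(1,\sqrt{c/\kappa_i})$, and the corresponding set $\cK$ has two properties.
\begin{enumerate}
\item[(A)] If $x$ is improving, then $\kappa\odot x\in\cK$. Indeed $\sum_{i\in J}x_iG_i(\kappa_i)=M|x\cap J|>\Delta_x$.
\item[(B)] If $k\in\cK$, then $k\ge(1-\eta)^2\kappa\odot x$ for some improving $x$. Indeed, a witness $x$ satisfies
\[
\sum_{i\in x\cap J}(M-G_i(k_i))<a^\top(x-x^\circ)<\eta M .
\]
The summands are nonnegative, so $x$ is improving and $G_i(k_i)>(1-\eta)M$ on $x\cap J$.
\end{enumerate}
In particular $0<C<\infty$ for every $\kappa$.

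\paragraph{The decision procedure.} Let $\lambda=(1+\eta)^2/(1-\eta)^2$, and take $N$ and $z^1$ as in Lemma~\ref{l:mw}. For $t=1,\dots,N$:
\begin{enumerate}
\item Apply Lemma~\ref{l:pf} to $\pi=z^t/\|z^t\|_1$, obtaining $\beta$ and $w=w(\beta)$.
\item Use (iii) to compute a $(1+\eta)$-solution $\alpha$ for $\kappa=u/w$. Set $\phi^t=w(\alpha)/w$ and $\psi^t=(\lambda,\dots,\lambda)$.
\item If $\pi^\top\phi^t>\lambda$, stop and answer yes. Otherwise apply~\eqref{e:upd}.
\end{enumerate}
If all $N$ rounds are completed, answer no. Every update meets the hypothesis of Lemma~\ref{l:mw}. Hence $\pi_{\min}\ge1/(2nN)$, and the time is polynomial in the input length and $B$.

Suppose there is no solution. By (B), each $k\in\cK$ satisfies $k^\top w\ge(1-\eta)^2u^\top x\ge(1-\eta)^2$ for some improving $x$. So $\beta/(1-\eta)^2$ is feasible, and $\cost(\alpha)\le(1+\eta)/(1-\eta)^2$. By Lemma~\ref{l:pf},
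\[
\pi^\top\phi^t=\sum_y\alpha_y\sum_i\pi_iy_i/w_i\le(1+\eta)\cost(\alpha)\le\lambda .
\]
This holds in every round, so the answer is no.

Suppose now that $x$ is a solution and that the answer is no. Put $V=1/u^\top x\ge1+1/B$ and $\xi=Vu\odot x$, so that $\|\xi\|_1=1$. By (A) and the feasibility of $\alpha$, every round satisfies
\[
\xi^\top\phi^t=V(\kappa\odot x)^\top w(\alpha)\ge V .
\]
Also $\xi^\top\psi^t=\|\psi^t\|_\infty=\lambda$, and
\[
\frac{\lambda}{1-3\eta}\le\frac1{1-7\eta}\le1+14\eta\le V .
\]
This contradicts Lemma~\ref{l:mw}. So the procedure is correct.

\paragraph{Finding a solution.} Return to the original lengths and budget, and suppose the answer is yes. Go through the items of $J$ in turn, and set $\ell_i=B+1$ whenever the answer remains yes after this change. Let $S$ be the set of items for which the change was refused.

The final instance has a solution $x$, and $x\cap J\subset S$. This $x$ contains every $i\in S$, since otherwise the change at $i$ would have been accepted. Hence $\sum_{i\in S}\ell_i\le B$. One call to $P_{LM}$, with weights $a$ and a large penalty on $J\setminus S$, now returns an improving decision within the budget.\qed

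\end{document}
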